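# Typical state switches divide the super-resolution exponent: sample complexity of the time-varying dynamic network model

Claude

*Autonomous unpublished manuscript*

## Abstract

The time-varying dynamic network (TVDN) model treats a brain recording as one noisy trajectory of a linear system whose $r$ eigenvectors stay fixed while its eigenvalues switch $M$ times. We determine how much data these eigenvectors require when $r$ is large and the time–bandwidth product $T$ is at most $r^{1-c}$ for a fixed $c>0$. We assume white Gaussian noise, lightly damped oscillatory modes, polynomially conditioned eigenvectors, polynomially many channels and switches, and no segment much shorter than the average.

For $M=o(r)$, and for all eigenvalue arrays outside a set of relative volume $1/r$, the sample size needed for a small fixed accuracy is
$$(r/T)^{(2+o(1))\,r/(M+1)}.$$
Thus $M$ switches take the $(M+1)$th root of the sample size that a static system needs. Polynomially many samples suffice once $M$ is of order $r$. The lower bound holds even when the eigenvalues and switch times are known, and least squares attains its exponent without knowing them. Any estimator confined to one stationary segment needs $(r/T)^{(2-o(1))r}$ samples. Under the same assumptions, a spectral algorithm beats this barrier when $M\gg\log^3r$, and uses polynomial time and polynomially many samples when $M\ge r^{2+\kappa}$ for a fixed $\kappa>0$.

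**Keywords:** Brain state switch; Dynamic mode decomposition; Super-resolution; Minimax estimation; Trisecant lemma

## 1. Introduction

Spontaneous brain activity moves between transient states. A central aim in the study of dynamic functional connectivity is to recover, from a single recording, the spatial networks that take part in these states (Hutchison et al., 2013; Lurie et al., 2020). The usual tool is a sliding window, inside which a static method such as dynamic mode decomposition is refitted (Brunton et al., 2016). However, a window short enough to contain only one state contains little information.

Jiang et al. (2022) proposed the TVDN model to address this difficulty. All states share one set of $r$ spatial features, and only their frequencies and growth rates change. In the fMRI experiments of that paper, the advantage over windowed dynamic mode decomposition appeared when the recording contained more than a few switches. The accompanying theory does not explain this. Its rates display only polynomial factors in the rank and do not involve the number of switches $M$. It remains to be understood how much data the spatial features require, and how much is gained by sharing them across states. Counting parameters suggests a gain by a factor of about $M+1$.

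Here we show that the gain is an $(M+1)$th root. We consider recordings that contain many more modes than their duration can resolve, with light damping, white noise and no unusually short segment. Let $\rho$ be the ratio of $r$ to the time–bandwidth product. A static system then needs about $\rho^{2r}$ samples. We prove that a system with $M=o(r)$ switches and typical eigenvalues needs about $\rho^{2r/(M+1)}$, and that the constant $2$ is exact. This holds although the switch times are unknown and every switch introduces $r$ new unknown parameters.

The main step is a quantitative uniqueness theorem: for typical eigenvalues, a mixture of the modes cannot imitate a single switching mode. We also give an efficient algorithm with a weaker exponent. Section 3 describes the results. Appendix A contains the conditions, formal statements and proofs.

## 2. Materials and methods

### 2.1. Time-varying dynamic network

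Let $0=\tau_0<\dots<\tau_K=T$ divide the recording into $K=M+1$ segments. Mode $j$ has eigenvalue $\lambda_j(t)=\lambda_{jk}$ on $(\tau_{k-1},\tau_k]$. The signal in $d$ regions is
$$X(t)=Uz(t)=\sum_{j=1}^r u_jz_j(t),\qquad z_j(t)=\exp\int_0^t\lambda_j(t')\,dt'.\tag{1}$$
This solves the TVDN equation $X'=U\operatorname{diag}\{\lambda_j(t)\}U^{+}X$, where $U^+$ is the pseudo-inverse and the initial amplitudes are absorbed into $U$. We observe
$$Y_i=X(iT/n)+\xi_i,\qquad i=1,\dots,n,\tag{2}$$
with independent $\xi_i\sim N(0,I_d)$.

To make $X$ real, we take $r$ even and group the modes into conjugate pairs $\{j,j^*\}$, with $u_{j^*}=\bar u_j$ and $\lambda_{j^*k}=\bar\lambda_{jk}$. The eigenvalues lie in
$$\mathbb B=\{\lambda:\ |\operatorname{Re}\lambda|\le 1/T,\ |\operatorname{Im}\lambda|\le1\}.$$
The array $\Lambda=(\lambda_{jk})$ is therefore a point of $\mathbb B^{Kr/2}$. For given switch times, a statement holds for **typical** $\Lambda$ if it holds outside a subset of relative volume at most $1/r$. This subset will not depend on $U$, $d$ or $n$.

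### 2.2. Model interpretations

Time is scaled so that angular frequencies are at most one, which makes $T$ the time–bandwidth product. A recording resolves on the order of $T$ frequencies, so $r/T$ measures how much super-resolution is being requested. Increasing $n$ raises the signal-to-noise ratio without lengthening the recording.

A rough count predicts the answer. Telling $r$ modes apart takes $r$ numbers per region. One segment must supply them as Taylor coefficients up to order $r$, and the last has size about $(T/r)^r$. With $K$ segments, order $r/K$ suffices, and the last coefficient has size about $(T/r)^{r/K}$. The work lies in showing that these coefficients determine $U$ stably when the eigenvalues are unknown.

### 2.3. Estimation of the spatial and temporal features

#### 2.3.1. Notation

We write $\rho=r/T$, $p=r/K$ and $\|f\|_n^2=n^{-1}\sum_i\|f(iT/n)\|^2$. Fix a constant $a\ge1$. Let $\mathcal U$ be the set of $d\times r$ matrices with conjugate-paired columns and singular values in $[r^{-a},r^a]$, and put $h=T/(aK)$. The error of an estimator is
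$$\ell(\hat U,U)=\min_{\sigma}\max_j\ \sin\angle(\hat u_{\sigma(j)},u_j),$$
where $\sigma$ ranges over permutations and angles are taken between complex lines.

#### 2.3.2. Least squares

Choose any $K'$ with $K\le K'\le aK$. The least squares estimator minimizes $\sum_i\|Y_i-\hat X(iT/n)\|^2$ over all signals $\hat X=\hat U\hat z$ of the form (1) with $\hat U\in\mathcal U$, eigenvalues in $\mathbb B$ and at most $K'$ segments.

#### 2.3.3. A spectral algorithm

Inside a segment, every mode satisfies $z_j(t+u)z_j(t-u)=z_j(t)^2$, whatever its eigenvalue. Algorithm 1 finds all quadratic forms of the signal that obey this identity.

**Algorithm 1.**

*Input:* the data, $r$, $T$, $a$, $h$ and a grid size $N$.

1. Let $\tilde X(t)$ be the average of the $Y_i$ with $|iT/n-t|\le Tn^{-1/3}$. Put $\theta=r^{-3a-5}$. Flag each $t\in\theta\mathbb Z\cap[\theta,T-\theta]$ for which
$$\|\tilde X(t+\theta)-2\tilde X(t)+\tilde X(t-\theta)\|>2r^{a+1}\theta^2.$$
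Keep one point $\hat\tau_k$ from each run of flagged points, and set $\hat\tau_0=0$.
2. Put $n_0=\lceil r^{a+4}\rceil$. Let $R$ contain the top $r$ left singular vectors of $[\tilde X(iT/n_0)]_{i\le n_0}$, and set $\tilde y=R^{\mathsf T}\tilde X$.
3. For a complex symmetric $r\times r$ matrix $S$, let $\tilde{\mathcal F}S$ list the numbers
$$\tilde y(t+u)^{\mathsf T}S\,\tilde y(t-u)-\tilde y(t)^{\mathsf T}S\,\tilde y(t)$$
for $t=\hat\tau_{k-1}+(2+l/N)h/5$ and $u=l'h/(5N)$, over all $k$ and $0\le l,l'\le N$. Compute the right singular subspace of $\tilde{\mathcal F}$ for its $r$ smallest singular values.
4. Draw independent standard complex Gaussian elements $\tilde S_1,\tilde S_2$ of this subspace. Let $\hat V$ contain the eigenvectors of $\tilde S_1^{-1}\tilde S_2$.

*Output:* $\hat\tau$ and $\hat U=R\hat V$.

### 2.4. Competing methods: single-window approaches

We call an estimator *single-window* if it uses only the observations from one stationary segment. Dynamic mode decomposition on an ideally placed window is an example.

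## 3. Results

All results concern model (1)–(2) with $r$ large, $r<d$, $K\le r^a$, $1\le T\le r^{1-1/a}$ and $U\in\mathcal U$. The upper bounds also require typical $\Lambda$ and segments of length at least $h$.

### 3.1. Sample complexity of the spatial features

Theorem 1 shows that for every $\eta\in(0,1)$ there is $C=C(a,\eta)$ such that
$$c\min\Big\{1,\ r^{-C}\rho^{(1-\eta)p}\sqrt{\tfrac dn}\Big\}\ \le\ \inf_{\hat U}\sup_{U\in\mathcal U}\mathbb E\,\ell(\hat U,U)\ \le\ r^{C}\rho^{(1+\eta)p}\sqrt{\tfrac{d\log n}{n}},\tag{3}$$
where $c>0$ is absolute. The lower bound holds for every $\Lambda$, even if it is known. Least squares attains the upper bound.

Suppose that $d$ is polynomial in $r$, and let $n^*$ be the sample size needed for a fixed accuracy below $c$. Then (3) gives
$$\log n^*=(2+o(1))\,\frac{r}{M+1}\,\log\frac rT\qquad\text{when } M=o(r).$$
When $M$ is at least of order $r$, $n^*$ is polynomial in $r$.

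### 3.2. Comparison to single-window methods

For single-window estimators, the lower bound in (3) holds with $p$ replaced by $r$. They need $\rho^{(2-o(1))r}$ samples. With just one switch, a joint fit needs roughly the square root of this number.

### 3.3. Efficient recovery

Let $2\le L\le r/2$ and $B\ge1$ be integers with
$$K\ge 6B\,r^{2+2/B}/L^2.\tag{4}$$
Theorem 2 shows that Algorithm 1 reaches accuracy $\delta$ from $(d/\delta)^Cr^{CLB}$ samples. Two choices are of interest.

- If $K\ge200\lceil\log r\rceil$, take $B=\lceil\log r\rceil$ and $L=\max\{2,\lceil7r\sqrt{B/K}\rceil\}$. Then $LB=O(rK^{-1/2}\log^{3/2}r+\log r)$. This is $o(r)$ once $K\gg\log^3r$.
- If $K\ge r^{2+\kappa}$ for a fixed $\kappa>0$, take $L=2$ and $B=\lceil4/\kappa\rceil$. Both sample size and running time are then polynomial.

For every $K\le r^a$, Step 1 finds the number of switches and locates them from polynomially many samples. When $M=o(r)$, the switches can therefore be recovered at sample sizes at which the spatial features cannot.

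## 4. Discussion and conclusion

In the regime studied here, state switches are what make the spatial features learnable. Sharing the features across $M+1$ typical states divides the super-resolution exponent by $M+1$, which supports the central modelling assumption of TVDN. The results also suggest locating the switches before estimating $U$, the reverse of the order used by Jiang et al. (2022).

### 4.1. Related methods

Identifiability of a static linear system from one trajectory was studied by Stanhope et al. (2014) and Qiu et al. (2021). The exponential cost of separating unresolved frequencies is classical (Donoho, 1992; Demanet and Nguyen, 2015; Moitra, 2015; Batenkov et al., 2021). Repeating a measurement with new amplitudes and the same frequencies roughly halves the exponent, and this is optimal for unknown amplitudes (Liu et al., 2022). In our setting the frequencies change while the spatial features are shared. We know of no earlier result in which the exponent is divided by the number of states.

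Nonstationarity is known to help separate stochastic sources (Pham and Cardoso, 2001). Recent guarantees for switched systems use random excitation (Wang and Tyagi, 2026), or assume that the parameters are well conditioned within each segment (Zhang and Yao, 2026). Neither is available here.

The closest uniqueness result is that of Domanov and De Lathauwer (2016). They apply the trisecant lemma (see Chiantini and Ciliberto, 2002) to prove generic uniqueness of structured matrix factorizations without noise. Proposition 2 is a quantitative statement of this kind with the optimal exponent. Its proof uses tangent vectors as in Terracini's lemma. It borrows the split into sparse and spread vectors from Rudelson and Vershynin (2008). Bhaskara et al. (2024) combine such a split with Jacobian bounds for polynomial maps of fixed degree. Here the degree grows with $r$, and the losses must be negligible in the exponent.

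Algorithm 1 linearizes quadratic constraints as in van der Veen and Paulraj (1996), De Lathauwer (2006) and Johnston et al. (2022). Its last step is the diagonalization of Leurgans et al. (1993). Its analysis uses a determinant potential of the kind found in Lai and Wei (1982).

### 4.2. Limitations and future directions

The results are asymptotic in $r$ and give no numerical sample sizes for the ranks used in fMRI. The polynomial factors are not optimized. Correlated noise, strong damping and exactly recurring states are not covered. We do not know whether an efficient algorithm can attain the exponent $r/K$, since ours attains only $r/\sqrt K$ up to logarithms.

## Appendix A. Statistical guarantees

### A.1. Regularity conditions

- **(C1)** $r<d$, $K\le r^a$ and $1\le T\le r^{1-1/a}$.
- **(C2)** $U\in\mathcal U$.
- **(C3)** Every segment has length at least $h=T/(aK)$.

Throughout, $r$ is sufficiently large in terms of the fixed constants. Probabilities concerning $\Lambda$ refer to the uniform law on $\mathbb B^{Kr/2}$. We often use $|\lambda_{jk}|\le\sqrt2$, $e^{-1}\le|z_j|\le e$ and $r^{1/a}\le\rho\le r$. The *volume* of a list of vectors is the square root of its Gram determinant.

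We use the inequality of Brudnyi and Ganzburg (1973) in the following form. If $f\ne0$ is a real polynomial of degree at most $N$, and $x$ is uniform on a convex body $\Omega\subset\mathbb R^\nu$, then
$$\mathbb P\{|f(x)|\le t^N\sup\nolimits_\Omega|f|\}\le4\nu t.\tag{5}$$

### A.2. Three lemmas

**Lemma 1.** *Let $\nu\in\{1,2\}$ and $g(x)=\sum_\beta c_\beta x^\beta/\beta!$ on $\mathbb C^\nu$, with $|c_\beta|\le A4^{|\beta|}$. Let $N\ge16h$. Consider a product grid in $[0,h]^\nu$ with $N+1$ points per axis and spacing at least $h/(\chi N)$. Then for $|\beta|\le N$,*
$$|c_\beta|\,h^{|\beta|}/\beta!\le(4e\chi)^{\nu N}\Big\{\max_{\rm grid}|g|+A(8eh/N)^N\Big\}.$$

*Proof.* On $[0,h]^\nu$, the terms of degree above $N$ sum to at most $A\sum_{j>N}(8h)^j/j!\le A(8eh/N)^N$. For complex $|x|\le h$, the moduli of the Lagrange polynomials of one axis sum to at most
$$\sum_{i=0}^N\frac{(2\chi N)^N}{i!\,(N-i)!}\le(4e\chi)^N.$$
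Interpolate the truncated series on the grid, and apply Cauchy's estimate on the polydisc of radius $h$. ∎

**Lemma 2.** *Every subspace $E\subset\mathbb C^\nu$ has a set of $\dim E$ coordinates, called pivots, such that $\|x\|\le\nu\|x_{\rm piv}\|$ for $x\in E$. If $y$ vanishes on the pivots, then $\operatorname{dist}(y,E)\ge\|y\|/(2\nu)$.*

*Proof.* Choose a maximal minor of largest modulus in a basis matrix of $E$. By Cramer's rule, each coordinate of $x\in E$ is a combination of the chosen coordinates with coefficients of modulus at most one. This proves the first claim. The second follows from $\|y\|\le\|y-x\|+\|x\|\le(1+\nu)\|y-x\|$. ∎

**Lemma 3.** *Let $\pi=(\pi_1,\dots,\pi_4)^{\mathsf T}$ be polynomials of degree below $P$ with orthonormal coefficient vectors. Put $D(x,y)=\det[\pi(x),\pi'(x),\pi(y),\pi'(y)]$. For $\lambda$ uniform on $\mathbb B$,*
$$\mathbb E\,\big(T^4|D(\lambda,\bar\lambda)|\big)^{-1/(8P)}\le C_0,$$
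*where $C_0$ is absolute.*

*Proof.* In this proof, $\gtrsim$ hides a factor $C^P$ with $C$ absolute, and $\operatorname{Wr}$ denotes a Wronskian. We use two classical facts about polynomials of degree $O(P)$. The coefficient norm and the maxima over $i[-1,1]$ and over centred circles of radius in $[1,2]$ agree up to such factors. Also, $\|fg\|\gtrsim\|f\|\|g\|$.

Let $x_l$ be the roots of $\pi_1$. Since $\pi_1$ has maximum modulus at least one on the unit circle,
$$|\pi_1(x)|\ge\prod_l\frac{\big||x|-|x_l|\big|}{1+|x_l|}.$$
The logarithm of each factor has mean at least $-C$ over $|x|\in[1,2]$. Hence $|\pi_1|\gtrsim1$ on some whole circle with radius in this range. Integrating $(\varphi/\pi_1)'=\operatorname{Wr}(\pi_1,\varphi)/\pi_1^2$ along that circle gives $\|\operatorname{Wr}(\pi_1,\varphi)\|\gtrsim\|\varphi-c\pi_1\|$ for some constant $c$. In particular, $\|\operatorname{Wr}(\pi_1,\varphi)\|\gtrsim\|\varphi\|$ for $\varphi\perp\pi_1$.

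It follows that the polynomials $\operatorname{Wr}(\pi_1,\pi_l)$, $l\ge2$, have volume $\gtrsim1$. Apply induction on $k\le4$ to the identity
$$\pi_1^{k-2}\operatorname{Wr}(\pi_1,\dots,\pi_k)=\operatorname{Wr}\big(\operatorname{Wr}(\pi_1,\pi_2),\dots,\operatorname{Wr}(\pi_1,\pi_k)\big).$$
We find that $F=\operatorname{Wr}(\pi_1,\dots,\pi_4)$ has norm $\gtrsim1$. So does $F(x)F(-x)$. Hence there is $x\in i[-1,1]$ with $|F(x)|\gtrsim1$ and $|F(y)|\gtrsim1$, where $y=-x=\bar x$.

After a unitary change of basis, $\pi_3$ and $\pi_4$ have double zeros at $x$. Put $\omega=\operatorname{Wr}(\pi_3,\pi_4)$. Then $|D(x,\cdot)|=|\operatorname{Wr}(\pi_1,\pi_2)(x)|\,|\omega|$, and the first factor is $\gtrsim|F(x)|\gtrsim1$. By Laplace expansion of $F(y)$, some $2\times2$ minor $\Delta$ of $(\pi_3^{(i)}(y),\pi_4^{(i)}(y))_{0\le i\le3}$ satisfies $|\Delta|\gtrsim1$.

For any two functions with $\Delta\neq0$, their span has vanishing orders $o_1<o_2\le3$ at $y$. Their Wronskian then vanishes to order exactly $o_1+o_2-1\le4$. Regard $\Delta$ and $\omega(y),\dots,\omega^{(4)}(y)$ as fixed polynomials in the twelve derivatives of order at most five. By the Nullstellensatz, a fixed power of $\Delta$ lies in the ideal generated by the other five. Therefore $|\partial_y^lD(x,y)|\gtrsim1$ for some $l\le4$.

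This quantity is the $l$th $\bar\lambda$-derivative of $D(\lambda,\bar\lambda)$ at a point of $\mathbb B$. Markov's inequality for polynomial derivatives bounds it by $(CTP^2)^l\sup_{\mathbb B}|D|$. So $T^4\sup_{\mathbb B}|D|\gtrsim1$. Finally, (5) applied to $|D|^2$ gives $\mathbb P\{|D|\le t^{4P}\sup_{\mathbb B}|D|\}\le8t$. Integrating this tail proves the lemma. ∎

### A.3. Stable identification of the modes

Fix $\alpha\in(0,1/5]$, small in terms of $a$, and put
$$m=\lceil\alpha p+40/\alpha\rceil,\qquad P=\lceil p\rceil+10m,\qquad b=r^{-(2a+10)m}.$$
In this subsection, **constants in $O(\cdot)$ depend only on $a$**, while $C$ may also depend on $\alpha$. Since $P\le Cm$, we have $C^P\le r^{m/2}$ for large $r$. We also have $KP\le r^{O(1)}$ and $P/h\ge\rho$.

Let $v(\lambda)=(1,\lambda,\dots,\lambda^{P-1})$. For a set $G$ of segments we work in $(\mathbb C^P)^G$, and write $v_k(\lambda)$ for the copy of $v(\lambda)$ in block $k$. The right derivatives of $z_j$ at the starts of these segments form the array
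$$\mathbf z_j=\sum_{k\in G}z_j(\tau_{k-1})\,v_k(\lambda_{jk}).$$
Call an array $\mathbf g$ *simple* if each block equals $(g^{(q)}(0))_{q<P}$ for a solution of $(\partial-\lambda)(\partial-\mu)g=0$ with $\lambda,\mu\in\mathbb B$ and $|g(0)|,|g'(0)|\le r^m$. These parameters may differ between blocks.

**Proposition 1.** *Assume (C1). There is $\varepsilon=r^{-O(m)}\le b$ such that, with probability at least $1-2e^{-\alpha r}$,*
$$\Big\|\sum_jw_j\mathbf z_j-\mathbf g\Big\|_\infty>\varepsilon\tag{6}$$
*for every $G$ with $|G|\ge(1-\alpha)K$, every simple $\mathbf g$, and every $w$ with $\|w\|_\infty\le1$ that has $m$ entries of modulus at least $b$ in distinct conjugate pairs.*

*Proof.* **Step 1: choosing blocks.** Consider triples $(J,G,G')$, where $J$ consists of $m$ indices from distinct pairs, $G$ is as stated, and $G'\subset G$ has $|G'|\ge\alpha|G|$. There are at most $(eK/\alpha)^m3^K\le e^{C_1mK}$ triples, with $C_1=C_1(\alpha)$. Put $s=m|G'|$, so that $s\ge\frac45\alpha mK\ge32K$.

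Call the $s$ eigenvalues indexed by $J\times G'$ *free*. Let $E$ be spanned by the $\mathbf z_j$ with $j\notin J\cup J^*$, together with the $v_k(\lambda_{jk})$ with $j\in J\cup J^*$ and $k\in G\setminus G'$. This space does not depend on the free eigenvalues. Let $Q$ be the orthogonal projection onto $E^\perp$.

Let $V_0$ be the largest volume of $Qy_1,\dots,Qy_{4s}$ over unit vectors $y_l$, with $4m$ of them in each block of $G'$. Call the triple *admissible* if $V_0\ge(2KP)^{-4s}$.

For every $\Lambda$, each pair $(J,G)$ extends to an admissible triple. To see this, let $E_1$ be defined like $E$ with $G'$ empty. Then $\dim E_1\le r+2m|G|$. Choose pivots for $E_1$ by Lemma 2. The number of blocks with fewer than $4m$ non-pivot coordinates is at most
$$\frac{r+2m|G|}{P-4m}\le\frac{p/(1-\alpha)+2m}{p+6m}\,|G|\le(1-\alpha)|G|.$$
The last step uses $(1-\alpha)^{-2}\le1+3\alpha$ and $m\ge\alpha p$. Let $G'$ consist of the other blocks. Since $E\subset E_1$, non-pivot coordinate vectors witness admissibility.

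Now fix a triple, and condition on values of the other independent eigenvalues that make it admissible. It suffices to show that, with conditional probability at least $1-2e^{-(C_1+1)mK}$, (6) holds for this $G$ whenever $|w_j|\ge b$ on $J$.

**Step 2: points and tangents have large volume.** Let $\mathcal T$ be the matrix whose $4s$ columns are
$$Qv_k(\lambda_{jk}),\quad Qv_k'(\lambda_{jk}),\quad Qv_k(\bar\lambda_{jk}),\quad Qv_k'(\bar\lambda_{jk}),\qquad(j,k)\in J\times G'.$$
Order these quadruples. Let $V_i$ be the largest volume when the first $i$ are the actual ones and the rest are images under $Q$ of unit vectors in the corresponding blocks. Thus $V_s$ is the volume of $\mathcal T$.

Given the first $i-1$ free eigenvalues, fix maximizers for $V_{i-1}$ in positions $i+1,\dots,s$. As a function of the four vectors in position $i$, the volume is a constant times the volume of their images under one linear map on $\mathbb C^P$. Let $\sigma_1,\dots,\sigma_4$ be the top singular values of this map.

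Unit vectors give images of volume at most $\sigma_1\cdots\sigma_4$. The actual quadruple gives at least $\sigma_1\cdots\sigma_4|D(\lambda,\bar\lambda)|$, where the polynomials of Lemma 3 come from the top four right singular vectors. Hence $V_i\ge V_{i-1}|D(\lambda,\bar\lambda)|$. Applying Lemma 3 conditionally $s$ times gives
$$\mathbb E\,(T^{4s}V_s/V_0)^{-1/(8P)}\le C_0^s.$$
For a large $H=H(\alpha)$, outside an event of probability $(C_0e^{-H})^s\le e^{-(C_1+1)mK}$, we therefore have
$$V_s\ge V_0T^{-4s}e^{-8PHs}\ge r^{-O(m)s}.\tag{7}$$

**Step 3: a fixed target is unlikely.** Give each free eigenvalue two unrestricted complex amplitudes, and define
$$\Phi(x,x',\lambda)=Q\sum_{(j,k)\in J\times G'}\{x_{jk}v_k(\lambda_{jk})+x'_{jk}v_k(\bar\lambda_{jk})\}.$$
This is a real polynomial map of degree at most $P$ in $6s$ real variables. It equals $Q\sum_jw_j\mathbf z_j$ when $x_{jk}=w_jz_j(\tau_{k-1})$ and $x'_{jk}=w_{j^*}z_{j^*}(\tau_{k-1})$.

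The differential of $\Phi$ is $\mathcal T$ composed with
$$(dx,dx',d\lambda)\mapsto(dx,\ x\,d\lambda,\ dx',\ x'\,\overline{d\lambda}).$$
The latter map multiplies volume by $\prod(|x_{jk}|^2+|x'_{jk}|^2)$. As a real map, $\mathcal T$ has $8s$ singular values. Their product is $V_s^2$ and each is at most $r^{O(m)}$. Thus, where (7) holds and all $|x_{jk}|\ge b/(2e)$, the $6s$-dimensional Jacobian of $\Phi$ is at least $r^{-O(m)s}$. There are at most $(2KP)^{6s}$ maximal minors, so by Cauchy–Binet one of them has modulus at least $r^{-O(m)s}$.

Fix an array $\mathbf g_0$. Let $Z$ be the set of such points at which $\|\Phi-Q\mathbf g_0\|\le r^{O(m)}\varepsilon$. For each choice of $6s$ real output coordinates, Bézout's theorem allows at most $P^{6s}$ nonsingular preimages of any value. Changing variables and summing over the minors gives
$$\operatorname{Leb}(Z)\le\big(r^{O(m)}\varepsilon^6\big)^s.$$

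Suppose the free eigenvalues satisfy (7), and (6) fails for some $w$ with $|w_j|\ge b$ on $J$ and some $\mathbf g$ within $\varepsilon$ of $\mathbf g_0$. Provided $\varepsilon\le b/(2e)$, moving each of the $2s$ amplitudes by at most $\varepsilon$ keeps us in $Z$. So the slice of $Z$ over these eigenvalues has measure at least $\varepsilon^{4s}$. The density of the free eigenvalues is $(T/4)^s$. By Fubini's theorem, this event has probability at most $(r^{O(m)}\varepsilon^2)^s$.

Simple arrays depend on eight real parameters per block, with range and Lipschitz constant $r^{O(m)}$. They therefore have an $\varepsilon$-net of size $(r^{O(m)}/\varepsilon)^{8K}$. Take $\varepsilon=r^{-c_1m}$ with $c_1=c_1(a)$ large. The union bound over the net is then at most
$$\varepsilon^{-16K}\varepsilon^s\le\varepsilon^{s/2}\le e^{-(C_1+1)mK}.$$
Together with Step 2, this gives the required conditional probability. ∎

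**Proposition 2.** *Assume (C1) and (C3). There is $\Gamma=\rho^pr^{O(m)}$ such that the following holds with probability at least $1-r^{-2}$. Let $n\ge n_0=\lceil r^{a+4}\rceil$ and $w\in\mathbb C^r$. Let $\psi$ have the form $ce^{\mu t}$ on each of at most $aK$ intervals partitioning $[0,T]$, where $c\in\mathbb C$ and $\mu\in\mathbb B$ depend on the interval. Then the second largest modulus $|w|_{(2)}$ among the entries of $w$ satisfies*
$$|w|_{(2)}\le\Gamma\,\|w^{\mathsf T}z-\psi\|_n.\tag{8}$$
*Moreover,*
$$\|w\|\le\Gamma\,\|w^{\mathsf T}z\|_n.\tag{9}$$

*Proof.* We work on the event of Proposition 1. We also require $|\lambda_{ik}-\lambda_{jk}|\ge r^{-a-4}$ for all $i\ne j$ and all $k$. Comparing imaginary parts shows that this fails with probability at most $r^{-2}/2$.

Suppose (8) fails. By scaling, we may assume that the two largest entries satisfy $|w_{j_1}|\ge|w_{j_2}|=1$, and that $f=w^{\mathsf T}z-\psi$ has $\|f\|_n<1/\Gamma$. Let $w'$ be $w$ with entry $j_1$ set to zero.

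Every subinterval of length at least $r^{-a-2}$ contains at least $nr^{-a-4}$ sample times. It therefore contains one at which $|f|\le r^{O(1)}/\Gamma$. Call such a time *good*.

**Step 1: passing to derivatives.** Let $G$ consist of the segments for which $(\tau_{k-1},\tau_{k-1}+h)$ contains at most $a/\alpha$ breakpoints of $\psi$. Then $|G|\ge(1-\alpha)K$. For $k\in G$, there is an interval $I_k\subset[0,h]$ of length at least $\alpha h/(2a)$ on which $\psi(\tau_{k-1}+t)$ is a single exponential, with exponent $\mu_k$. On $I_k$, the function $f(\tau_{k-1}+t)$ agrees with the entire function
$$f_k(t)=\sum_jw'_jz_j(\tau_{k-1})e^{\lambda_{jk}t}-g_k(t),$$
where $g_k$ is a combination of $e^{\mu_kt}$ and $e^{\lambda_{j_1k}t}$.

Choose two good times in $I_k$ whose distance lies between $r^{-O(1)}$ and $1/10$. At both, $|g_k|\le r^{O(1)}$. Let $A_0$ and $A_1$ be the maxima of $|g_k|$ and $|g_k'|$ between them. Since $|g_k''|\le3|g_k'|+2|g_k|$,
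$$A_0\le r^{O(1)}+A_1/10,\qquad A_1\le r^{O(1)}+(3A_1+2A_0)/10.$$
So $A_0,A_1\le r^{O(1)}$. Grönwall's inequality gives $|g_k(0)|,|g_k'(0)|\le e^{5h}r^{O(1)}\le r^m$, because $h\le P$ and $\alpha$ is small. The $g_k$ thus define a simple array $\mathbf g$. Their differential equation also gives $|f_k^{(q)}(0)|\le r^{O(m)}4^q$ for all $q$.

Let $N=P+c_2m$, with $c_2$ an integer to be chosen. Divide $I_k$ into $2N+1$ equal parts and take a good time in every second part. Lemma 1 and $P/h\ge\rho$ give, for $q<P$,
$$|f_k^{(q)}(0)|\le C^Nr^{O(m)}\big\{(P/h)^P/\Gamma+\rho^{-c_2m}\big\}.$$

We have $(P/h)^P\le\rho^pr^{O(m)}$. Indeed, if $K\le r$ then $P/h\le C\rho$, and otherwise $P\le11m$. Choose $c_2=c_2(a)$ large, and then $\Gamma=\rho^pr^{O(m)}$ large. Since $C^N\le r^m$ for large $r$, we obtain
$$|f_k^{(q)}(0)|\le\varepsilon\qquad(k\in G,\ q<P).\tag{10}$$

**Step 2: the contradiction.** The array in (10) is $\sum_jw'_j\mathbf z_j-\mathbf g$. By Proposition 1, the entries of $w'$ of modulus at least $b$ meet fewer than $m$ pairs. Hence $I=\{j:|w_j|\ge b\}$ has fewer than $2m$ elements.

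Fix $k\in G$. For some $i\in\{j_1,j_2\}$ we have $|\lambda_{ik}-\mu_k|\ge r^{-a-4}/2$. Put
$$\varphi(x)=(x-\mu_k)\prod_{j\in I\setminus\{i\}}(x-\lambda_{jk}).$$
By (10), $|\varphi(\partial)f_k(0)|\le9^m\varepsilon$. The operator $\varphi(\partial)$ removes $\psi$ and all modes in $I$ except $i$. Mode $i$ contributes at least $e^{-1}(r^{-a-4}/2)^{2m}$, and the modes outside $I$ contribute at most $9^m erb$. Therefore
$$e^{-1}4^{-m}r^{-(2a+8)m}\le9^m(1+er)\,r^{-(2a+10)m},$$
which is false for large $r$. This proves (8).

For (9), take $\psi=0$ and use $e^{-1}\|w\|_\infty\le\|w^{\mathsf T}z\|_n+er|w|_{(2)}$. Then enlarge $\Gamma$ by a factor $r^{O(1)}$. ∎

### A.4. Theorem of the sample complexity

**Theorem 1.** *Fix $a\ge1$ and $\eta\in(0,1)$. There are $C,r_0$ depending only on $a,\eta$, and an absolute $c>0$, such that the following hold under (C1) for $r\ge r_0$ and $n\ge2$.*

*(i) For all switch times and every $\Lambda$, any estimator, even one that knows them, satisfies*
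$$\sup_{U\in\mathcal U}\mathbb E\,\ell(\hat U,U)\ge c\min\{1,\ r^{-C}\rho^{(1-\eta)p}\sqrt{d/n}\}.$$
*For a single-window estimator, $p$ may be replaced by $r$.*

*(ii) Under (C3), for typical $\Lambda$, the least squares estimator satisfies*
$$\sup_{U\in\mathcal U}\mathbb E\,\ell(\hat U,U)\le r^{C}\rho^{(1+\eta)p}\sqrt{d\log n/n}.$$

*Proof of (i).* Let $h_k=\tau_k-\tau_{k-1}$ and
$$p_k=\big\lceil(1-\eta/2)p+\eta rh_k/(2T)\big\rceil-1.$$
Then $\sum_kp_k<r$. The vectors with $w_{j^*}=\bar w_j$ form a real space of dimension $r$, and for them $f=w^{\mathsf T}z$ is real. Hence some such $w$ with $\|w\|_\infty=1$ has $f^{(q)}(\tau_{k-1}+)=0$ for all $k$ and all $q<p_k$.

Since $h_k\le2(p_k+1)/(\eta\rho)$, Taylor's theorem gives, on segment $k$,
$$|f|\le er(\sqrt2h_k)^{p_k}/p_k!\le Cr(C/\rho)^{p_k}\le r^3\rho^{-(1-\eta)p}.$$
For a single-window estimator, impose $r-1$ conditions on its segment instead. On that segment the same bound holds with $r$ in place of $p$.

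Let $U_0$ have orthonormal, conjugate-paired columns supported on the first $r$ coordinates. For a real vector $y$ with $\|y\|\le1$ supported on the other $d-r$ coordinates, put $U_y=U_0+yw^{\mathsf T}$. Its singular values lie in $[1,\sqrt{1+r}]$, so $U_y\in\mathcal U$.

Take $j$ with $|w_j|=1$. Column $j$ of $U_y$ makes an angle with sine at least $\|y-y'\|/2$ with column $j$ of $U_{y'}$. With every other column of $U_{y'}$, the sine is at least $1/\sqrt2$. Thus $\ell(U_y,U_{y'})\ge\|y-y'\|/3$. By the triangle inequality for $\ell$, an estimator of $U_y$ yields an estimator of $y$ with at most six times the error.

The informative coordinates of $Y_i$ are $yf(iT/n)$ plus standard Gaussian noise. So we are estimating a Gaussian mean in the unit ball of $\mathbb R^{d-r}$, with variance $\varsigma^2\ge n^{-1}r^{-6}\rho^{2(1-\eta)p}$ per coordinate. By Assouad's lemma (Tsybakov, 2009), the minimax expected error of that problem is at least a constant times $\min\{1,\varsigma\sqrt{d-r}\}$. Finally, $d-r\ge d/(r+1)$.

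*Proof of (ii).* Choose $\alpha$ so small that Proposition 2 holds with $\Gamma\le r^C\rho^{(1+\eta)p}$. This is possible because its $O(\cdot)$ constant does not depend on $\alpha$ and $r\le\rho^a$. We may assume $n\ge n_0$, since otherwise the bound exceeds one.

Put $\Delta=\|\hat X-X\|_n$. The fitted class has at most $dr+(r+1)K'$ real parameters, with ranges and Lipschitz constants $r^{O(1)}$. So it has a uniform $1/n$-net $\mathcal N$ with $\log|\mathcal N|\le r^{O(1)}d\log n$. The least squares inequality gives
$$\Delta^2\le2\langle\xi,\hat X-X\rangle_n\le2(\Delta+1/n)\,\Xi/\sqrt n+2\|\xi\|_n/n,$$
where $\Xi$ is the largest modulus of at most $|\mathcal N|$ standard normal variables. Hence $\mathbb E\Delta^2\le r^{O(1)}d\log n/n$.

Let $W=\hat U^+U$. Then $\hat z-Wz=\hat U^+(\hat X-X)$ has norm at most $r^a\Delta$. Let $W_0$ keep only a largest entry in each row of $W$. Applying (8) to each row gives $\|W-W_0\|\le r^{O(1)}\Gamma\Delta$.

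Also, $(U-\hat UW)z=(I-\hat U\hat U^+)(X-\hat X)$. So (9) gives $\|U-\hat UW\|\le\Gamma\Delta$. Together,
$$\|U-\hat UW_0\|\le r^{O(1)}\Gamma\Delta.$$
If the left side is below $r^{-a}$, then $W_0$ is invertible, and hence is a scaled permutation matrix. In that case $\ell(\hat U,U)\le r^a\|U-\hat UW_0\|$. Otherwise this last inequality is trivial. Taking expectations completes the proof. ∎

**Remark 1.** Some exceptional set is unavoidable in (ii). If two non-conjugate modes have the same eigenvalue on every segment, the data depend on their spatial features only through the sum.

### A.5. Analysis of the spectral algorithm

In this subsection $C$ depends only on $a$. Let $\mathcal W$ be the space of arrays $W=(W_{ij})_{i<j}$. Let $\mathcal L_kW$ list the numbers
$$\sum_{i<j}W_{ij}\,z_i(\tau_{k-1})z_j(\tau_{k-1})\,(\lambda_{ik}+\lambda_{jk})^q(\lambda_{ik}-\lambda_{jk})^{2q'}$$
for $q\ge0$, $q'\ge1$ and $q+2q'\le4L+2$.

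**Proposition 3.** *Assume (C1), and let the integers $2\le L\le r/2$ and $B\ge1$ satisfy (4). With probability at least $1-r^{-2}$, every $W\in\mathcal W$ satisfies $\|W\|\le r^{CLB}\max_k\|\mathcal L_kW\|$.*

*Proof.* Rescale the $\mathcal L_k$ by $r^{-CL}$, so that the stacked operator $\mathcal L$ has norm at most one.

**Step 1: one segment.** We claim that there is $\gamma=r^{-CL}\le1/2$ with the following property. Let $\mathcal V\subset\mathcal W$ have dimension $\nu\ge1$ and be determined by the earlier segments. With conditional probability at least $1-4r^{-a-3}$, the restriction of $\mathcal L_k$ to $\mathcal V$ has at least $(L/r)^2\nu$ singular values that are at least $\gamma$.

Choose $\nu$ pivot pairs $\{i,j\}$ for $\mathcal V$. A random union of $L$ conjugate pairs contains any given $\{i,j\}$ with probability at least $2L^2/r^2$. So some such union $I$ contains $\nu'\ge2L^2\nu/r^2$ pivots. Let $\mathcal V'\subset\mathcal V$ be the $\nu'$-dimensional subspace on which the other pivot coordinates vanish.

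Consider the configuration in which the modes in $I$ have eigenvalues $\pm\sqrt{-1}\,l/L$, $1\le l\le L$, and all others have eigenvalue zero. Let $\phi_i$ be the Lagrange polynomials of these $2L+1$ nodes. For distinct $i,j\in I$, the symmetric polynomial
$$(x-y)^2\{\phi_i(x)\phi_j(y)+\phi_j(x)\phi_i(y)\}$$
is a combination of the terms $(x+y)^q(x-y)^{2q'}$ above, with coefficients at most $r^{CL}$. It isolates the pair $\{i,j\}$, so $|W_{ij}|\le r^{CL}\|\mathcal L_kW\|$. By Lemma 2, the Gram determinant of $\mathcal L_k|_{\mathcal V'}$ is at least $r^{-CL\nu'}$ at this configuration.

This determinant is a real polynomial of degree at most $10L\nu'$ on $\mathbb B^{r/2}$. Apply (5) with $t=r^{-a-4}$. With the stated probability, the determinant is at least $r^{-CL\nu'}$ for a larger $C$. All singular values are at most one, so at least half of them are at least $r^{-CL}$. This proves the claim.

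**Step 2: one batch.** Form $B$ consecutive batches of $K_1=\lfloor K/B\rfloor\ge5r^{2+2/B}/L^2$ segments. Start with $\mathcal W_0=\mathcal W$. Given $\mathcal W_l$, run through the next batch. Begin with $\Sigma=\gamma^4I$ on $\mathcal W_l$, and at each segment add the compression of $\mathcal L_k^*\mathcal L_k$.

Before each addition, apply Step 1 to the spectral subspace $\mathcal V$ of $\Sigma$ for eigenvalues at most $2\gamma^4$. All applications succeed with probability at least $1-4r^{-3}$. On that event, $\Sigma^{-1/2}\mathcal L_k^*\mathcal L_k\Sigma^{-1/2}$ has at least $(L/r)^2\dim\mathcal V$ eigenvalues that are at least $1/(2\gamma^2)\ge1/\gamma$. Each addition therefore multiplies $\det\Sigma$ by at least $\gamma^{-(L/r)^2\dim\mathcal V}$.

Let $\mathcal W_{l+1}$ be this spectral subspace at the end of the batch. Its dimension is at most that of every earlier $\mathcal V$ in the batch. Since $\Sigma\preceq2I$, the determinant grows by at most $\gamma^{-5\dim\mathcal W_l}$ in total. Hence
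$$\dim\mathcal W_{l+1}\le\frac{5r^2}{K_1L^2}\dim\mathcal W_l\le r^{-2/B}\dim\mathcal W_l.$$
As $\dim\mathcal W<r^2$, we get $\mathcal W_B=\{0\}$.

**Step 3: chaining the batches.** Let $W_0=W$, and let $W_{l+1}$ be the projection of $W_l$ onto $\mathcal W_{l+1}$. The definition of $\mathcal W_{l+1}$ gives $\|W_l-W_{l+1}\|\le\gamma^{-2}\|\mathcal LW_l\|$. Hence $\|\mathcal LW_{l+1}\|\le(1+\gamma^{-2})\|\mathcal LW_l\|$. Summing over $l$ gives $\|W\|\le(1+\gamma^{-2})^B\|\mathcal LW\|$. ∎

**Theorem 2.** *Fix $a\ge1$. There are $C,C',r_0$ depending only on $a$ such that the following hold under (C1)–(C3), for $r\ge r_0$ and typical $\Lambda$.*

*(i) If $n\ge(dr)^C$, then with probability at least $0.99$, Step 1 of Algorithm 1 finds exactly $M$ switches, each within $r^{-3a-5}$ of the true one.*

*(ii) Let the integers $2\le L\le r/2$ and $B\ge1$ satisfy (4), and let $\delta\in(0,1)$. If $N=\lceil C'LB\rceil$ and $n\ge(d/\delta)^Cr^{CLB}$, then $\ell(\hat U,U)\le\delta$ with probability at least $0.9$.*

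*The algorithm uses $O(nd)+\operatorname{poly}(r,d)$ arithmetic operations, two singular value decompositions and one eigendecomposition. All three matrices have size polynomial in $r$ and $d$.*

*Proof.* The signal is Lipschitz with constant $r^C$, and at most $n^2$ distinct averaging windows occur. So with probability at least $0.99$,
$$\sup_t\|\tilde X(t)-X(t)\|\le\zeta:=r^Cn^{-1/3}\sqrt{d\log n}.$$
We work on this event. In (i) we may take $\zeta$ below any fixed power of $1/r$. In (ii) we may take $\zeta\le\delta r^{-C''LB}$ for any fixed $C''$.

**Switch times.** Outside a set of $\Lambda$ of relative volume $r^{-2}$, we have $|\lambda_{1,k+1}-\lambda_{1k}|\ge r^{-a-2}$ for all $k$. Then $X'$ jumps by a vector of norm at least $r^{-2a-3}$ at each switch. Between switches, $\|X''\|\le r^{a+1}$.

Since $\theta\le h/10$, at most one switch $\tau_k$ lies within $\theta$ of a given $t$. The second difference of $X$ at $t$ equals the jump times $(\theta-|t-\tau_k|)_+$, up to an error of norm $r^{a+1}\theta^2$. Thus only points within $\theta$ of a switch are flagged. At the grid point nearest to a switch, the jump term has norm at least $(r/2)r^{a+1}\theta^2$, so that point is flagged. This proves (i).

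**Dimension reduction.** Discard also the exceptional sets of Propositions 2 and 3, with $\alpha$ fixed in terms of $a$. Condition (4) implies $KL\ge r$. Hence $\Gamma\le r^{CL}$ and $h/L\le1/\rho$. By (9) on the grid of $n_0$ points, and by optimality of the truncated singular value decomposition,
$$\|(I-RR^{\mathsf T})U\|\le2\Gamma\zeta.$$
So $V=R^{\mathsf T}U$ has singular values in $[r^{-a}/2,r^a]$.

**The kernel.** Let $\mathcal F$ be defined like $\tilde{\mathcal F}$, with $Vz$ in place of $\tilde y$. Given $S$, let $W\in\mathcal W$ be the strictly upper triangular part of $V^{\mathsf T}SV$. The points $t\pm u$ used for segment $k$ lie in that segment. The corresponding entries of $\mathcal FS$ are therefore
$$2\sum_{i<j}W_{ij}z_i(t)z_j(t)\big[\cosh\{(\lambda_{ik}-\lambda_{jk})u\}-1\big].$$
As a function of $(t-\tau_{k-1},u)$, this has the entries of $2\mathcal L_kW$ among its derivatives at the origin. Lemma 1 and Proposition 3 give
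$$\|W\|\le r^{CLB}C^N\big(\|\mathcal FS\|+\rho^{-N}\|W\|\big).$$
For large $C'$ the last term can be absorbed, leaving $\|W\|\le r^{CLB}\|\mathcal FS\|$.

It follows that $\mathcal F$ has the $r$-dimensional kernel
$$\mathcal K=\{V^{-\mathsf T}\operatorname{diag}(x)V^{-1}:x\in\mathbb C^r\},$$
and that its other singular values are at least $r^{-CLB}$. Also $\|\tilde{\mathcal F}-\mathcal F\|\le r^C\zeta$. The projection onto the subspace computed in Step 3 is therefore within $r^{CLB}\zeta$ of the projection onto $\mathcal K$.

**Diagonalization.** Realize $\tilde S_1,\tilde S_2$ as projections of standard Gaussian symmetric matrices. Let $S_l=V^{-\mathsf T}\operatorname{diag}(x_l)V^{-1}$ be the projections of the same matrices onto $\mathcal K$. Conditionally on the data, $x_1$ and $x_2$ are independent complex Gaussian vectors with covariance between $r^{-C}I$ and $r^CI$.

With probability at least $0.95$, the Gaussian matrices have norm at most $r^C$, all $|x_{1j}|$ are at least $r^{-C}$, and the ratios $x_{2j}/x_{1j}$ are at least $r^{-C}$ apart. In that case
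$$\big\|V^{-1}\tilde S_1^{-1}\tilde S_2V-\operatorname{diag}(x_{2j}/x_{1j})\big\|\le r^{CLB}\zeta.$$
By Gershgorin's theorem and the separation of the ratios, this matrix has one eigenvector within $r^{CLB}\zeta$ of each coordinate axis. Multiplying by $RV$ gives $\ell(\hat U,U)\le r^{CLB}\zeta\le\delta$.

Finally, $N\le r^C$, so $\tilde X$ is needed at only polynomially many times. All these averages can be read from cumulative sums of the data. ∎
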